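# Minimax self-normalization for jump tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-normalized jump test gives up some power in exchange for relying less on an asymptotic approximation. We determine the smallest possible loss. The cumulated jump estimator is assumed only to lie within a relative uniform distance $\epsilon$ of a signal plus a Brownian motion run on an unknown clock. Over all measurable tests of a given level, the minimax loss of power is of order $\epsilon^{1/2}$ against non-decreasing signals and of order $\epsilon^{2/3}$ against a signal proportional to the clock. We find both leading constants exactly. Both are attained by one self-normalizer, the largest total fall of the estimator over $\ell$ non-overlapping intervals. The matching bound combines an explicit least favorable perturbation of Brownian motion with Ramsey's theorem. By contrast, the classical calendar-time self-normalizers cannot be both valid and consistent. As an application, we obtain a self-normalized jump test that is valid under non-vanishing, serially dependent and endogenous microstructure noise.

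## 1 Introduction

### 1.1 Motivation

A standard way to detect price jumps is to subtract a jump-robust measure of variation from a non-robust one and to divide by an estimated standard error (Barndorff-Nielsen and Shephard, 2006). Such tests often reject too frequently. Ma and Chan (2026) replace the standard error by a self-normalizer built from lag-augmented multipower variations. They obtain Student-$t$ limits and report better size accuracy in simulations. They also identify the most powerful differencing scheme within their class.

Their work raises a more basic question. Self-normalization costs power, and the cost can be reduced by adding degrees of freedom. Doing so makes the test more sensitive to errors in the limit theory. How much power must be given up for a prescribed tolerance to such errors, and which self-normalizer gives up the least?

We answer this question for tests that rely only on the Brownian approximation to the cumulated jump estimator. No restriction is placed on the form of the test. The optimal self-normalizer is not a quadratic form, and it makes no use of how the estimator was built. It therefore also applies after pre-averaging, a setting that Ma and Chan (2026) leave open.

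### 1.2 Background

Let $y^*$ be a log-price on $[0,1]$ with spot volatility $\sigma$ and returns $y_i=y^*(i/M)-y^*((i-1)/M)$. A typical cumulated jump estimator is
$$
\hat\theta^M(t)=\sum_{i\le Mt}y_i^2-\frac\pi2\sum_{2\le i\le Mt}|y_{i-1}y_i|. \tag{1}
$$
It estimates the sum of squared jumps up to time $t$, which is non-decreasing in $t$.

Let $\mathbb D$ be the Skorokhod space on $[0,1]$, and write $\Rightarrow$ for weak convergence. A *clock* is a continuous non-decreasing function $V$ on $[0,1]$ with $V_0=0<V_1$. Throughout, $B$ is a standard Brownian motion, and $\Phi$ and $\phi$ are the standard normal distribution function and density. We fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$.

**Assumption 1 (Functional limit).** For some constants $\rho_M>0$, we have $\rho_M\hat\theta^M\Rightarrow B\circ V$ in $\mathbb D$, where $V$ is a random clock independent of $B$.

Suppose that $y^*$ is continuous and satisfies the conditions of Ma and Chan (2026). Then (1) satisfies Assumption 1 with $\rho_M=M^{1/2}$ and $V_t=(\pi^2/4+\pi-5)\int_0^t\sigma_s^4\,ds$; see Jacod and Protter (2012, Thm. 11.2.1). At finite $M$ the limit is only an approximation. The next definition makes its error explicit.

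**Definition 1 (Approximate Brownian models).** Let $\epsilon\ge0$ and $\lambda>0$. Consider $\mathbb D$-valued processes $Y$ that can be realized together with $B$, a clock $V$ independent of $B$, and a signal $\theta$, so that
$$
\|Y-B\circ V-\theta\|_\infty\le\epsilon V_1^{1/2}\quad\text{almost surely}. \tag{2}
$$
We define three classes of laws of $Y$.

1. *Null.* In $\mathcal P_0(\epsilon)$, the signal is $\theta=0$.
2. *Jump alternatives.* In $\mathcal P_J(\epsilon,\lambda)$, the signal is any non-decreasing càdlàg process with $\theta_0=0$ and $\theta_1\ge\lambda V_1^{1/2}$.
3. *Drift alternatives.* In $\mathcal P_D(\epsilon,\lambda)$, the signal is $\theta=\lambda V/V_1^{1/2}$.

The error in (2) and the jump signal may depend on $(B,V)$ in any way. By Skorokhod's representation theorem, Assumption 1 places the law of $\rho_M\hat\theta^M$ within vanishing total variation distance of $\mathcal P_0(\epsilon_M)$ for some $\epsilon_M\to0$. The class $\mathcal P_D$ describes jump variation that is spread evenly over the clock. It also contains the usual local alternative for testing a mean.

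A *test* is a measurable map $\Psi:\mathbb D\to[0,1]$. For $\bullet\in\{J,D\}$, the minimax power is
$$
\beta^*_\bullet(\epsilon,\lambda)=\sup\Big\{\inf_{\mathcal P_\bullet(\epsilon,\lambda)}\mathsf E\Psi(Y)\ :\ \sup_{\mathcal P_0(\epsilon)}\mathsf E\Psi(Y)\le\alpha\Big\}.
$$
If $V$ were known and $\epsilon$ were zero, the Neyman–Pearson lemma would give the value $\Phi(\lambda-z)$ for both classes. Our aim is to compute the shortfall from this benchmark.

### 1.3 Review of related results

Self-normalization in time series goes back to Lobato (2001), among others; see Shao (2015) for a survey. Müller (2007, 2011) studies procedures that may rely only on a weak convergence statement. He shows that consistent long-run variance estimators are fragile under that requirement and derives robustness–efficiency trade-offs for quadratic estimators. Lazarus, Lewis and Stock (2021) obtain a size–power frontier for kernel and orthonormal series tests. Dou (2024) studies optimal tests in a stationary Gaussian model. These results do not cover an unknown clock with arbitrary uniform errors. Our formulation follows the robust testing approach of Huber (1965), with neighborhoods defined on path space.

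Pivotality under an unknown clock is better understood. Heinrichs (2025) and Heinrichs and Mies (2026) obtain it from functionals that are invariant under changes of clock, the latter using classes of piecewise monotone functions. Those papers are the closest to our construction, and we do not claim the invariance principle as new. Our normalizer is also the Legendre dual of the downward truncated variation studied by Łochowski (2011) and Łochowski and Miłoś (2013). We know of no earlier result showing that a functional of either kind yields an optimal test.

This paper (i) computes $\beta^*_J$ and $\beta^*_D$ with exact leading constants, (ii) gives one family of tests that attains both, (iii) shows that calendar-time self-normalizers fail for jump testing, and (iv) treats non-vanishing microstructure noise.

Section 2 constructs the self-normalizer. Section 3 contains the main result, Theorem 3. Section 4 deals with noise, and Section 5 discusses limitations. All proofs are in the supplement.

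## 2 Drawdown self-normalizers

### 2.1 Failure of calendar-time self-normalizers

Call a measurable $F:\mathbb D\to\mathbb R$ a *calendar-time functional* if $F(f_n)\to F(f)$ whenever $f_n\to f$ pointwise and $\sup_n\|f_n\|_\infty<\infty$. The one-sided version of Lobato's test rejects when such a functional is positive, namely
$$
F(f)=f(1)-c\Big[\int_0^1\{f(t)-tf(1)\}^2dt\Big]^{1/2}.
$$
The same is true of the group $t$-test of Ibragimov and Müller (2010) and of non-randomized sign-change tests on finitely many blocks.

**Proposition 1 (Calendar-time tests).** Let $F$ be a calendar-time functional with $\mathsf P\{F(B\circ V)>0\}\le\alpha$ for every deterministic clock $V$. Then, for every such $V$ and every $t_0\in(0,1)$,
$$
\liminf_{a\to\infty}\mathsf P\{F(B\circ V+a\mathbb 1_{[t_0,1]})>0\}\le2\alpha .
$$

Such a test cannot distinguish a jump from a short burst of the clock. If it is valid for all clocks, it therefore misses arbitrarily large jumps.

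### 2.2 Total drawdown

A burst of the clock makes the path move both up and down, whereas jump variation only moves it up. This suggests measuring scale by the falls of the path. For $f\in\mathbb D$ and an integer $\ell\ge1$, define the *total drawdown of order $\ell$* by
$$
D_\ell(f)=\sup\Big\{\sum_{j=1}^\ell\{f(s_j)-f(t_j)\}:\ 0\le s_1\le t_1\le\dots\le s_\ell\le t_\ell\le1\Big\},
$$
and put $D_0=0$. The case $\ell=1$ is the familiar maximum drawdown (Magdon-Ismail et al., 2004). On a grid of $M$ points, dynamic programming computes $D_\ell$ in $O(\ell M)$ operations.

Three properties follow directly from the definition.

- **(D1) Invariance.** $D_\ell(a\,f\circ V)=aD_\ell(f)$ for $a>0$ and any clock with $V_1=1$.
- **(D2) Jump robustness.** $D_\ell(f)-\{h(1)-h(0)\}\le D_\ell(f+h)\le D_\ell(f)$ for non-decreasing $h$.
- **(D3) Stability.** $|D_\ell(f)-D_\ell(g)|\le2\ell\|f-g\|_\infty$.

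The proposed test is
$$
\Psi_{\ell,\epsilon}(Y)=\mathbb 1\{Y_1>c_{\ell,\epsilon}D_\ell(Y)\},
$$
where $c_{\ell,\epsilon}$ is the smallest positive solution of
$$
\mathsf P\big[B_1+\epsilon>c\{D_\ell(B)-2\ell\epsilon\}\big]=\alpha. \tag{3}
$$
A solution exists when $\epsilon=0$, and also in the regime of Theorem 2 below. It depends only on $(\ell,\epsilon,\alpha)$. The test is scale invariant, so the rate $\rho_M$ need not be known.

**Theorem 1 (Properties of $\Psi_{\ell,0}$).** Fix $\ell\ge1$.

1. *(Validity)* Under Assumption 1, $\mathsf E\Psi_{\ell,0}(\hat\theta^M)\to\alpha$.
2. *(Consistency)* Suppose that $\|\hat\theta^M-\theta^M\|_\infty\to0$ in probability for some non-decreasing processes $\theta^M$, and that $\lim_{a\downarrow0}\liminf_M\mathsf P\{\hat\theta^M(1)>a\}=1$. Then $\mathsf E\Psi_{\ell,0}(\hat\theta^M)\to1$.
3. *(Local power)* Suppose that $\rho_M\hat\theta^M=Z^M+\theta^M$, where $\theta^M$ is non-decreasing and $(Z^M,\theta^M_1)\Rightarrow(B\circ V,\lambda V_1^{1/2})$ with $V$ independent of $B$. Then
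$$
\liminf_M\mathsf E\Psi_{\ell,0}(\hat\theta^M)\ge\mathsf P\{B_1+\lambda>c_{\ell,0}D_\ell(B)\}=\Phi(\lambda-z)-O(\ell^{-1/2}).
$$

## 3 Optimal self-normalization

### 3.1 Power of the drawdown test

It is convenient to measure $\ell$ through $\delta=(2\ell)^{-1/2}$. For a standard Brownian path, $\delta$ is approximately the size of the smallest fall counted by $D_\ell$.

**Theorem 2 (Power of $\Psi_{\ell,\epsilon}$).** Fix $\lambda>0$. Let $\ell\to\infty$, and let $\epsilon\ge0$ vary so that $\ell\epsilon^2\to0$. For all large $\ell$, the constant $c_{\ell,\epsilon}$ exists and $\Psi_{\ell,\epsilon}$ has level $\alpha$ on $\mathcal P_0(\epsilon)$. Moreover, $c_{\ell,\epsilon}\sim z\delta$, and
$$
\inf_{\mathcal P_J(\epsilon,\lambda)}\mathsf E\Psi_{\ell,\epsilon}\ge\Phi(\lambda-z)-\phi(\lambda-z)\Big(\frac{2z\epsilon}{\delta}+\frac{\lambda z\delta}{2}\Big)\{1+o(1)\}, \tag{4}
$$
$$
\inf_{\mathcal P_D(\epsilon,\lambda)}\mathsf E\Psi_{\ell,\epsilon}\ge\Phi(\lambda-z)-\phi(\lambda-z)\Big(\frac{2z\epsilon}{\delta}+\frac{\lambda z^2\delta^2}{24}\Big)\{1+o(1)\}. \tag{5}
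$$
When $\epsilon=0$, (5) is an equality.

In each bound, the first term in parentheses is due to the approximation error and increases with $\ell$. The second is the cost of self-normalization and decreases with $\ell$.

### 3.2 Minimax power

Balancing the two terms gives the best guarantee available from Theorem 2. The main result is that no other test improves on it, even in the constant.

**Theorem 3 (Minimax self-normalization).** Fix $\lambda>0$. As $\epsilon\downarrow0$, the following statements hold.

1. *(Jump alternatives)*
$$
\beta_J^*(\epsilon,\lambda)=\Phi(\lambda-z)-2z\,\phi(\lambda-z)\,(\lambda\epsilon)^{1/2}+o(\epsilon^{1/2}).
$$
The test $\Psi_{\ell,\epsilon}$ with $\ell\sim\lambda/(8\epsilon)$ attains this expansion.

2. *(Drift alternatives)*
$$
\beta_D^*(\epsilon,\lambda)=\Phi(\lambda-z)-\tfrac12\,\phi(\lambda-z)\,(9\lambda z^4\epsilon^2)^{1/3}+o(\epsilon^{2/3}).
$$
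The test $\Psi_{\ell,\epsilon}$ with $\ell\sim\frac12\{\lambda z/(24\epsilon)\}^{2/3}$ attains this expansion.

The proof exhibits a least favorable error. Let $x_t\in[-1,1]$ be the position of a Brownian path inside a band of width $\delta$ that moves only when the path pushes against one of its edges. Apart from short initial and final periods, the error is $\mp\epsilon\,\psi(x_t)$ under the null and the alternative, respectively, where
$$
\psi_J(x)=\tfrac12(1+x)^2-1,\qquad \psi_D(x)=\tfrac12(3x-x^3).
$$

Both functions equal $\pm1$ at $x=\pm1$. The error is therefore extreme exactly at the turning points on which $D_\ell$ depends. Between turning points, Itô's formula produces a drift proportional to $\psi''$. For $\psi_J$ this drift is constant, and a non-decreasing signal can conceal it. For $\psi_D$ it is linear in $x_t$, and its likelihood score coincides to first order with the fluctuation of $D_\ell$ given the endpoint. This explains why the constants match.

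These errors also change the local quadratic variation, which a test could try to detect in calendar time. Ramsey's theorem rules this out. For any given test, it supplies a deterministic clock under which the test gains nothing from the timing of the moves.

### 3.3 Choice of $\ell$

When $\epsilon=0$, the loss in (5) is asymptotic to $\phi(\lambda-z)\lambda z^2/(48\ell)$. A test with a noncentral Student-$t_\nu$ limit, such as that of Ma and Chan (2026), loses $\phi(\lambda-z)\lambda z^2/(4\nu)$ to first order. Against drift alternatives, each drawdown is thus asymptotically worth twelve degrees of freedom.

The optimal $\ell$ depends on $\lambda$, but the loss is not very sensitive to this choice. Against jump alternatives, using $r$ times the optimal $\ell$ multiplies the loss in (4) by $(r^{1/2}+r^{-1/2})/2$. Choosing $\ell$ wrongly by a factor of two increases it by about 6%.

## 4 Extension under microstructure noise

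Noise-robust jump tests with estimated asymptotic variances are available; see Aït-Sahalia, Jacod and Li (2012). The self-normalized test of Ma and Chan (2026, Thm. 7) allows Gaussian noise with variance of order $M^{-5/4}$, without leverage or volatility jumps. The drawdown test needs only Assumption 1, so much larger and more general noise can be allowed.

We observe $y^*(i/M)+e_i$ and write $\tilde y_i=y_i+e_i-e_{i-1}$.

**Assumption 2 (Price and noise).**

1. *Price.* On $(\Omega,\mathcal F,(\mathcal F_t),\mathsf P)$, $y^*$ is an Itô semimartingale satisfying Assumption (H) of Jacod and Protter (2012). Its continuous martingale part is $\int\sigma\,dW$, with $\sigma>0$.

2. *Scales.* For a noise scale $\gamma$, the process $S=(\sigma,\gamma)^{\mathsf T}$ satisfies
$$
S_t=S_0+\int_0^t\tilde\mu_s\,ds+\int_0^t\tilde S_s\,dW_s+N^S_t+\sum_{s\le t}\Delta S_s\mathbb 1(\|\Delta S_s\|>1).
$$
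Here $\tilde S$ is adapted and càdlàg, and $N^S$ is a local martingale with bounded jumps that is orthogonal to $W$. The drift $\tilde\mu$, the density of $\langle N^S\rangle$, and the intensity of the large jumps are locally bounded.

3. *Noise.* Let $Z_i=M^{1/2}(W_{i/M}-W_{(i-1)/M})$ and $\zeta_i=(Z_i,U_i)$, where the $U_i$ are i.i.d. and independent of $\mathcal F$. Extend $(\zeta_i)$ to $i\le0$ by independent copies. For a fixed $m\ge0$ and a fixed function $h$,
$$
e_i=\omega_M\,\gamma_{(i-m-1)^+/M}\,\chi_i,\qquad \chi_i=h(\zeta_i,\dots,\zeta_{i-m}).
$$
The variable $\chi_i$ is centered with all moments finite, and $\omega_M\to\omega\in[0,\infty)$.

The noise may be non-vanishing, non-Gaussian, heteroskedastic, serially dependent and correlated with returns. The test uses none of $m$, $h$, $\gamma$ or $\omega_M$.

We pre-average in the manner of Jacod et al. (2009), on non-overlapping blocks. Let $k=2\lfloor M^{1/2}/2\rfloor$ and $\Delta=k/M$, and define
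$$
w(u)=\sin^2(2\pi u)\big(\mathbb 1(u\le\tfrac12),\ \mathbb 1(u>\tfrac12)\big)^{\mathsf T},\qquad
\bar y_j=\sum_{i=1}^kw(i/k)\,\tilde y_{(j-1)k+i}\in\mathbb R^2 .
$$
The cumulated statistic is
$$
\hat\theta^{\rm pa}(t)=\sum_{j\le t/\Delta}q(\bar y_j),\qquad q(u_1,u_2)=u_1^4-6u_1^2u_2^2+u_2^4 .
$$
The polynomial $q$ has mean zero under every law $\mathrm N(0,s^2I_2)$, so no bias correction is needed.

**Theorem 4 (Microstructure noise).** Suppose that Assumption 2 holds, and fix $\ell\ge1$.

1. *(Validity)* Let $y^*(t)=y^*(0)+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s$ with $\mu$ adapted and càdlàg. Then $\hat\theta^{\rm pa}$ satisfies Assumption 1 with $\rho_M=\Delta^{-3/2}$ and
$$
V_t=192\int_0^t\Big(\tfrac3{16}\sigma_s^2+\pi^2\omega^2\varrho^2\gamma_s^2\Big)^4ds,\qquad \varrho^2=\sum_{|r|\le m}\mathsf{Cov}(\chi_0,\chi_r).
$$
Hence $\mathsf E\Psi_{\ell,0}(\hat\theta^{\rm pa})\to\alpha$.

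2. *(Consistency)* Let $\Omega_1$ be the event that $y^*$ jumps on $[0,1]$. If $\mathsf P(\Omega_1)>0$, then $\mathsf P\{\Psi_{\ell,0}(\hat\theta^{\rm pa})=1\mid\Omega_1\}\to1$.

## 5 Discussion

Theorem 3 identifies the leading-order cost of testing from an approximate functional limit with an unknown clock, together with a self-normalizer that pays no more than this cost.

The bound concerns tests whose validity rests on (2) alone. A test that uses further structure, such as the Gaussian tails of single returns (Lee and Mykland, 2008), is not subject to it. The tolerance $\epsilon$ is an input, as in other robust testing problems, and we have not quantified it for particular estimators. The results are theoretical, and we report no simulations.

Two questions remain open. The least favorable jump signal depends on the Brownian path, and the loss may be smaller for signals independent of it. Also, our proof uses the freedom to choose the clock, so the constants may differ when the clock is known up to scale.

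---

# Supplementary Material

Section S1 studies $D_\ell$ along Brownian paths. Section S2 proves Proposition 1 and Theorems 1 and 2. Section S3 proves Theorem 3, and Section S4 proves Theorem 4.

We write $\iota(t)=t$ and $B^\circ=B-B_1\iota$. The bridge $B^\circ$ is independent of $B_1$. A random variable is $O_*(\delta^a)$ if its $L^p$ norm is $O(\delta^a)$ for every $p<\infty$.

## S1 Preliminaries

For $\delta>0$ and continuous $f$ with $f(0)=0$, let $(x,L^+,L^-)$ solve the two-sided Skorokhod problem
$$
x_t=1+\tfrac2\delta\{f(t)-L_t^++L_t^-\}\in[-1,1].
$$
Here $L^\pm$ are continuous and non-decreasing, start at zero, and increase only when $x=\pm1$. Let $K(\delta)$ be the number of passages of $x$ from $1$ to $-1$ completed by time one, and put
$$
H_\delta(f)=\sup_{n\ge0}\{D_n(f)-n\delta\}.
$$
This is the downward truncated variation. The identity $H_\delta=L_1^-$ below is a form of a result of Łochowski (2011).

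**Lemma S1 (Duality).** We have $H_\delta(f)=L_1^-$, and the supremum is attained at $n=K(\delta)$. The sequence $n\mapsto D_n(f)$ is concave.

*Proof.* For $s\le t$ we have $f(s)-f(t)\le\delta+L^-_t-L^-_s$. Hence $D_n\le n\delta+L_1^-$.

For the $j$th passage, let $s_j$ be the last visit to $1$ before its completion. Let $t_j$ be the last visit to $-1$ before the next visit to $1$, or up to time one if there is none. Then $L^+$ is constant on $[s_j,t_j]$, so $f(s_j)-f(t_j)=\delta+L^-_{t_j}-L^-_{s_j}$. These intervals carry all the growth of $L^-$, which gives equality at $n=K(\delta)$.

For concavity, take ordered endpoint vectors $a$ for $n-1$ intervals and $b$ for $n+1$ intervals. Put $a'=(0,0,a,1,1)$. The coordinatewise minimum and maximum of $a'$ and $b$ are ordered, and their total falls add up to those of $a$ and $b$. The minimum starts with $(0,0)$ and the maximum ends with $(1,1)$, so each uses at most $n$ intervals. Thus $D_{n-1}+D_{n+1}\le2D_n$. ∎

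Now take $f=B$. For $F\in C^2[-1,1]$, Itô's formula reads
$$
dF(x_t)=\tfrac2\delta F'(x_t)\,dB_t+\tfrac2{\delta^2}F''(x_t)\,dt-\tfrac2\delta F'(1)\,dL_t^++\tfrac2\delta F'(-1)\,dL^-_t. \tag{S1}
$$
Define
$$
G=\int_0^1x_t\,dB_t,\qquad g_\delta(f)=2H_\delta(f)+f(1)-\delta^{-1}.
$$
By (D2),
$$
|g_\delta(f+u\iota)-g_\delta(f)|\le|u|. \tag{S2}
$$
Part (iii) of the next lemma is a version of the central limit theorem of Łochowski and Miłoś (2013).

**Lemma S2 (Reflected Brownian motion).** As $\delta\downarrow0$:

(i) for continuous $g$ with average $\bar g=\frac12\int_{-1}^1g$, we have $\sup_{t\le1}|\int_0^t\{g(x_s)-\bar g\}\,ds|=O_*(\delta)$;

(ii) $|g_\delta(B)-G|\le\delta$;

(iii) $(B_1,G)\Rightarrow\mathrm N\{0,\operatorname{diag}(1,1/3)\}$, and $G=O_*(1)$.

*Proof.* For (i), choose $F$ with $F''=g-\bar g$ and $F'(\pm1)=0$. By (S1), the integral equals $\frac{\delta^2}2\{F(x_t)-F(1)\}-\delta\int_0^tF'(x_s)\,dB_s$. The Burkholder–Davis–Gundy inequality gives the bound.

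For (ii), take $F(x)=(1-x)^2/2$ in (S1). With Lemma S1, this gives $g_\delta(B)=G-\delta F(x_1)/2$, and $0\le F\le2$.

For (iii), part (i) shows that $\int_0^tx_s\,ds\to0$ and $\int_0^tx_s^2\,ds\to t/3$ in probability. The martingale central limit theorem applies. The moments are bounded because $|x|\le1$. ∎

**Lemma S3 (Fluctuations given the endpoint).** Fix $u\in\mathbb R$. As $\delta\downarrow0$,
$$
g_\delta(B^\circ+u\iota)\Rightarrow\mathrm N(0,1/3).
$$
As $\ell\to\infty$ with $\delta=(2\ell)^{-1/2}$,
$$
D_\ell(B^\circ+u\iota)-\delta^{-1}\Rightarrow\mathrm N(-u/2,\,1/12).
$$
Both left-hand sides are $O_*(1)$.

*Proof.* We first compare $D_\ell(B)$ with $H_\delta(B)$. By the strong Markov property, the successive passage times of $x$ between $1$ and $-1$ are i.i.d. Each is distributed as $\delta^2$ times the exit time of $B$ from $(-1,1)$, which has mean one and finite variance. Hence
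$$
K(\delta)=(2\delta^2)^{-1}+O_P(\delta^{-1}).
$$

Fix $\eta\in(0,1)$ and put $\delta_\pm=(1\pm\eta)\delta$. With probability tending to one, both $\ell$ and $K(\delta)$ lie in $[K(\delta_+),K(\delta_-)]$. By Lemma S1, the increments of $n\mapsto D_n(B)$ on this range lie in $[\delta_-,\delta_+]$. On that event,
$$
0\le H_\delta(B)+\ell\delta-D_\ell(B)\le\eta\,\delta\,|K(\delta)-\ell| .
$$
Since $\delta|K(\delta)-\ell|=O_P(1)$ and $\eta$ is arbitrary,
$$
D_\ell(B)+B_1/2-\delta^{-1}=g_\delta(B)/2+o_P(1).
$$

The variable $D_\ell(B)$ is a supremum of centered Gaussian variables with variances at most one. By the Borell–Tsirelson–Ibragimov–Sudakov inequality, it is sub-Gaussian about its mean, uniformly in $\ell$. Together with tightness, this gives $D_\ell(B)-\delta^{-1}=O_*(1)$.

It remains to fix the endpoint. Let $F_\delta(f)$ denote either $g_\delta(f)$ or $2D_\ell(f)+f(1)-2\delta^{-1}$. Both satisfy (S2). In both cases $F_\delta(B)=O_*(1)$, and $(B_1,F_\delta(B))$ has the limit in Lemma S2(iii). For a bounded 1-Lipschitz function $g$, independence of $B^\circ$ and $B_1$ gives
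$$
\Big|\mathsf Eg\{F_\delta(B^\circ+u\iota)\}-\mathsf E\big[g\{F_\delta(B)\}\ \big|\ |B_1-u|\le\eta\big]\Big|\le\eta .
$$
Let $\delta\downarrow0$ and then $\eta\downarrow0$. The moment bounds follow from (S2). ∎

## S2 Properties of the tests

**Proof of Proposition 1.** Let $p(a)$ be the probability in the conclusion. Let $R_n$ be the clock that vanishes up to $t_0-1/n$, equals one from $t_0$ onward, and is linear in between. For an independent Brownian motion $B'$ and $A>0$, the process $B\circ V+A\,B'\circ R_n$ is a Brownian motion run on the clock $V+A^2R_n$.

As $n\to\infty$, this process converges boundedly and pointwise to $B\circ V+AB_1'\mathbb 1_{[t_0,1]}$. Fatou's lemma gives $\mathsf Ep(AB'_1)\le\alpha$. Letting $A\to\infty$ and applying Fatou's lemma on $\{B_1'>0\}$ yields $\frac12\liminf_{a\to\infty}p(a)\le\alpha$. ∎

For the next two proofs, (D1) and Brownian scaling conditional on $V$ reduce the Brownian terms to the case $V=\iota$. Put $d(u)=D_\ell(B^\circ+u\iota)$. By (D2), $d$ is non-increasing and 1-Lipschitz. For $c\ge0$ and $r\in\mathbb R$, let $\xi(c,r)$ be the unique root of
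$$
u=c\,d(u)+r.
$$
This root is independent of $B_1$, continuous in $(c,r)$, and 1-Lipschitz in $r$. Moreover, $u>c\,d(u)+r$ if and only if $u>\xi(c,r)$.

**Proof of Theorem 1.** The event $\{B_1=cD_\ell(B)\}$ equals $\{B_1=\xi(c,0)\}$ and so has probability zero. Since $D_\ell(B)>0$, equation (3) has a solution when $\epsilon=0$. Validity follows from (D3) and the continuous mapping theorem.

For consistency, $D_\ell(\theta^M)=0$, so (D3) gives $D_\ell(\hat\theta^M)\to0$ in probability.

For local power, (D2) shows that the test rejects whenever $Z_1^M+\theta_1^M>c_{\ell,0}D_\ell(Z^M)$. The Portmanteau theorem gives the inequality. The order of the last term is obtained in the proof of (4) below, with $\epsilon=0$. ∎

**Proof of Theorem 2.** Write $c=y\delta$. The map $u\mapsto u-c\,d(u)$ has slope at least one, so
$$
|\xi(c,r)-y-r|\le c\,|d(y+r)-\delta^{-1}| .
$$
Suppose that $y$ stays bounded and $y+r\to u$. Lemma S3 and the Lipschitz property of $d$ then give
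$$
\xi(c,r)=y+r+c\,T_\ell,\qquad T_\ell\Rightarrow\mathrm N(-u/2,\,1/12),\qquad T_\ell=O_*(1), \tag{S3}
$$
where $T_\ell=d\{\xi(c,r)\}-\delta^{-1}$.

*Level.* Put $r_c=(1+2c\ell)\epsilon=\epsilon+y\epsilon/\delta$. The left side of (3) equals $\mathsf E\Phi\{-\xi(c,-r_c)\}$. It is continuous in $y$. By (S3) and $\epsilon/\delta\to0$, it converges to $\Phi(-y)$ uniformly on compact subsets of $[0,\infty)$. Hence the smallest solution exists for large $\ell$ and has $y\to z$.

From now on $c=c_{\ell,\epsilon}$, so that $r_c=(z\epsilon/\delta)\{1+o(1)\}$. By (D3), rejection under the null implies the event in (3). This proves the level.

*Drift alternatives.* Let $\xi=\xi(c,-r_c)$ have mean $\bar\xi$ and variance $s^2$. By (S3), $s^2\sim z^2\delta^2/12$ and $\mathsf E|\xi-\bar\xi|^3=O(\delta^3)$. Taylor's formula gives, locally uniformly in $u$,
$$
\mathsf E\Phi(u-\xi)=\Phi\{(u-\bar\xi)(1-s^2/2)\}+O(\delta^3).
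$$
At $u=0$ the left side equals $\alpha$. Thus $\bar\xi(1-s^2/2)=z+O(\delta^3)$, and
$$
\mathsf E\Phi(u-\xi)=\Phi\{u(1-s^2/2)-z\}+O(\delta^3). \tag{S4}
$$

Under $\mathcal P_D(\epsilon,\lambda)$, the test rejects whenever $B_1+\lambda>c\,d(B_1+\lambda)+r_c$. Since $\xi(c,r_c)\le\xi+2r_c$, its power is at least $\mathsf E\Phi(\lambda-2r_c-\xi)$, with equality if $\epsilon=0$. Now (S4) gives (5).

*Jump alternatives.* By (D2) and (D3), the test rejects whenever $B_1+\lambda>c\,d(B_1)+r_c$. This is the event $B_1>\xi'$, where $\xi'=\xi(c,r_c-\lambda)$. Apply (S3) to $\xi$ with $u=z$ and to $\xi'$ with $u=z-\lambda$. Subtracting the means gives
$$
\mathsf E\xi'=\bar\xi-\lambda+2r_c+\lambda z\delta/2+o(\delta).
$$
Also, $\bar\xi=z+O(\delta^2)$ and $\mathsf{Var}\,\xi'=O(\delta^2)$. The power is therefore at least $\Phi(-\mathsf E\xi')+O(\delta^2)$, which gives (4). ∎

## S3 The bound for arbitrary tests

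### S3.1 Removing calendar time

Let $f$ be continuous with $f(0)=0$, and let $h>0$. Put $s_0=0$, and let $s_j$ be the first time after $s_{j-1}$ at which $|f-f(s_{j-1})|=h$. Let $\mathsf w_h(f)$ be the finite sequence of signs of the moves completed by time one. This *word* is unchanged when $f$ is composed with an increasing homeomorphism of $[0,1]$.

We use Ramsey's theorem in the following form. If the $n$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $n$-element subsets of one color. Its use to make a procedure order-invariant is borrowed from complexity theory (Moran, Snir and Manber, 1985).

**Lemma S4 (Reduction to words).** Let $Y^0$ and $Y^1$ be continuous processes starting at zero, let $\Psi$ be a test, and let $h,\eta>0$. There exist a $[0,1]$-valued function $\bar\Psi$ of words, a deterministic clock $R$ with $R_1=1$, and $\mathbb D$-valued processes $\tilde Y^0,\tilde Y^1$ such that, for $i=0,1$,
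$$
\|\tilde Y^i-Y^i\circ R\|_\infty\le2h,\qquad \big|\mathsf E\Psi(\tilde Y^i)-\mathsf E\bar\Psi\{\mathsf w_h(Y^i)\}\big|\le2\eta .
$$

*Proof.* Let $E_i$ be the event that $Y^i$ oscillates by less than $h$ on every interval of length $1/n$. Choose $n$ so that both events have probability at least $1-\eta$. On $E_i$, we have $s_j-s_{j-1}>1/n$. The word then has length at most $n$, and the integers $\lceil ns_j\rceil$ are strictly increasing.

For a word $\mathsf w$ of length $p\le n$ and times $t_1<\dots<t_p$, put
$$
f_{\mathsf w,t}=h\sum_{j=1}^p\mathsf w_j\mathbb 1_{[t_j,1]}.
$$
Color $\{t_1,\dots,t_p\}$ by $\lfloor\Psi(f_{\mathsf w,t})/\eta\rfloor$. Starting from the set $\{1-1/j:j\ge2\}$, apply Ramsey's theorem once for each of the finitely many words. This yields points $0<u_1<\dots<u_n<1$ and numbers $\bar\Psi(\mathsf w)\in[0,1]$ such that
$$
|\Psi(f_{\mathsf w,t})-\bar\Psi(\mathsf w)|\le\eta
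$$
whenever the $t_j$ are taken from these points. Set $\bar\Psi=0$ on longer words.

Let $R$ be piecewise linear with $R(0)=0$, $R(u_j)=j/n$ and $R(1)=1$. Outside $E_i$, put $\tilde Y^i=Y^i\circ R$. On $E_i$, put $\tilde Y^i=f_{\mathsf w,t}$ with $\mathsf w=\mathsf w_h(Y^i)$ and $t_j=u_{\lceil ns_j\rceil}$. The second inequality of the lemma follows.

For the first inequality, work on $E_i$. Given $u\in[0,1]$, let $p$ be the number of points $u_j\le u$. Then $\tilde Y^i(u)=Y^i(s_j)$ for the last $s_j\le p/n$. This is within $h$ of $Y^i(p/n)$, which is within $h$ of $Y^i\{R(u)\}$. ∎

### S3.2 The least favorable pair

Let $W$ be the canonical Brownian motion on $[0,1]$ under Wiener measure $\mathsf P_0$. Define $x$, $L^\pm$ and $G$ from $W$ as in Section S1. We treat the two cases together, with $\kappa=4\epsilon/\delta$ and the following parameters.

| Case | $\delta$ | $\psi(x)$ | $\kappa$ | $a$ |
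|---|---|---|---|---|
| $J$ | $(4\epsilon/\lambda)^{1/2}$ | $(1+x)^2/2-1$ | $\lambda\delta$ | $0$ |
| $D$ | $\{24\epsilon/(\lambda z)\}^{1/3}$ | $(3x-x^3)/2$ | $\lambda z\delta^2/6$ | $\lambda z\delta/2$ |

Put $v=1-2\kappa(1-\delta^{1/2})$. The symbol $O_*$ refers to $\mathsf P_0$. An event is *negligible* if its $\mathsf P_0$-probability is $O(\delta^p)$ for every $p$.

**Lemma S5 (Least favorable alternative).** For small $\epsilon$, there exist a continuous process $X$, an event $A$ with negligible complement, and a probability $\mathsf P_1$ with the following properties.

(i) $X_0=0$ and $\|X-W\|_\infty\le2\epsilon$.

(ii) Under $\mathsf P_1$, $X=N+\theta$, where $N$ is a continuous martingale starting at zero and $\langle N\rangle$ is strictly increasing.

(iii) On $A$, we have $\langle N\rangle_1=v$, the process $\theta$ is non-decreasing, and $\theta_1=\lambda v^{1/2}$. In case $D$, moreover, $\theta=\lambda v^{-1/2}\langle N\rangle$.

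(iv) The density $\Lambda=d\mathsf P_1/d\mathsf P_0$ is bounded in $L^2(\mathsf P_0)$, and
$$
\log\Lambda=\lambda W_1-\lambda^2/2-aG+\mathcal R .
$$
Here $\mathcal R=O_*(\delta^{3/4})$ in case $J$ and $\mathcal R=O_*(\delta^{5/4})$ in case $D$.

*Proof.* In both cases $\psi$ increases from $-1$ to $1$. Its derivative satisfies $0\le\psi'\le2$ and has average one on $[-1,1]$.

Let $\tau_0$ be the first time at which $\psi(x_t)=0$. Let $\tau$ be the first $t\ge\tau_0$ at which
$$
\int_{\tau_0}^t\big[1-\{1-\kappa\psi'(x_u)\}^2\big]\,du=1-v .
$$
Both times are capped at one. Brownian scaling gives $\tau_0=O_*(\delta^2)$. By Lemma S2(i) and $\kappa=O(\delta)$, the integral equals $2\kappa\{t+O_*(\delta)\}$ uniformly in $t$. Therefore
$$
\tau=1-\delta^{1/2}+O_*(\delta). \tag{S5}
$$

Define
$$
I=\mathbb 1_{(\tau_0,\tau]},\qquad s_t=1-\kappa\psi'(x_t)I_t,\qquad X_t=W_t-2\epsilon\{\psi(x_{t\wedge\tau})-\psi(x_{t\wedge\tau_0})\}.
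$$
Property (i) holds. For small $\epsilon$ we have $1/2\le s\le1$. On $\{\tau<1\}$ we have $\int_0^1s_t^2\,dt=v$.

In each case we choose a predictable process $b$, bounded uniformly in $\epsilon$, and set
$$
\Lambda=\exp\Big(\int_0^1b\,dW-\frac12\int_0^1b^2\,dt\Big),\qquad N_t=\int_0^ts_u\,(dW_u-b_u\,du),\qquad\theta=X-N .
$$
Then $\Lambda$ is bounded in $L^2(\mathsf P_0)$. Girsanov's theorem gives (ii), with $\langle N\rangle_t=\int_0^ts_u^2\,du$.

*Case $D$.* Here $\psi'(\pm1)=0$, $\psi''(x)=-3x$ and $12\epsilon/\delta^2=a$. By (S1),
$$
dX=s\,dW+a\,x\,I\,dt .
$$
Take $b=\lambda v^{-1/2}s-axI/s$ and $A=\{\tau<1\}$. The complement of $A$ is negligible by (S5). Moreover, $d\theta=\lambda v^{-1/2}s^2\,dt$, which proves (iii).

Uniformly, $b=\lambda-axI+O(\delta^2)$. Since $\int_0^1(1-I)\,dt=O_*(\delta^{1/2})$, the Burkholder–Davis–Gundy inequality gives
$$
\int_0^1b\,dW=\lambda W_1-aG+O_*(\delta^{5/4}).
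$$
By Lemma S2(i), $\int_0^1xI\,dt=O_*(\delta)$. Hence $\int_0^1b^2\,dt=\lambda^2+O_*(\delta^2)$, and (iv) follows.

*Case $J$.* Here $\psi'(-1)=0$, $\psi'(1)=2$, $\psi''=1$ and $4\epsilon/\delta^2=\lambda$. By (S1),
$$
dX=s\,dW-\lambda I\,dt+2\kappa I\,dL^+ .
$$
Take $b=\lambda/s$ on $[0,\tau]$. On this interval,
$$
\theta_t=\lambda(t\wedge\tau_0)+2\kappa\int_0^tI\,dL^+,
$$
which is non-decreasing. From $\theta=X-N$ we also have
$$
\theta_\tau=\lambda\tau+(X_\tau-W_\tau)+\kappa\int_0^\tau\psi'(x)I\,dW=\lambda\tau+O_*(\delta).
$$

We use the remaining time to bring $\theta$ to its required endpoint. On $\{\tau<1\}$ put $b^*=(\lambda v^{1/2}-\theta_\tau)/(1-\tau)$, so that $(b^*-\lambda)(1-\tau)=O_*(\delta)$. Let
$$
A=\{1-\tau\ge\delta^{1/2}/2,\ |b^*-\lambda|\le\lambda\}.
$$
This event is determined at time $\tau$. Its complement is negligible by (S5) and the preceding estimate.

On $(\tau,1]$, take $b=b^*$ if $A$ occurs and $b=\lambda$ otherwise. There $d\theta=b\,dt$, so (iii) holds. Finally,
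$$
\int_0^1|b-\lambda|\,dt=O_*(\delta),\qquad\int_0^1(b-\lambda)^2\,dt=O_*(\delta^{3/2}),
$$
and (iv) follows from the Burkholder–Davis–Gundy inequality. ∎

### S3.3 The Neyman–Pearson bound

**Lemma S6 (Power against $\mathsf P_1$).** Let $\Upsilon$ be any $[0,1]$-valued measurable function of $W$ with $\mathsf E_0\Upsilon\le\alpha+2\epsilon$. Uniformly in $\Upsilon$,
$$
\mathsf E_1\Upsilon\le\Phi(\lambda-z)-\phi(\lambda-z)\Big(z\kappa-\frac{a^2}{6\lambda}\Big)+o(\kappa).
$$

*Proof.* Put $\Lambda_0=\exp(\lambda z-\lambda^2/2)$, so that $\Lambda_0\phi(z)=\phi(\lambda-z)$. Let $E$ be the symmetric difference of $\{\Lambda>\Lambda_0\}$ and $\{W_1>z\}$. Put $\Gamma=\mathsf E_0(|\Lambda-\Lambda_0|\mathbb 1_E)$. Then
$$
\mathsf E_1\Upsilon-\Lambda_0\mathsf E_0\Upsilon\le\mathsf E_0(\Lambda-\Lambda_0)^+=\mathsf P_1(W_1>z)-\Lambda_0\alpha+\Gamma .
$$
Since $\epsilon=o(\kappa)$, it follows that
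$$
\mathsf E_1\Upsilon\le\mathsf P_1(W_1>z)+\Gamma+o(\kappa). \tag{S6}
$$
By the Cauchy–Schwarz inequality, negligible events can be discarded in both terms on the right.

*The first term.* By the Dambis–Dubins–Schwarz theorem, $N=B\circ\langle N\rangle$ for a Brownian motion $B$ on an extension of the space under $\mathsf P_1$. On $A$ we have $|W_1-B_v-\lambda v^{1/2}|\le2\epsilon$. Hence
$$
\mathsf P_1(W_1>z)=\Phi(\lambda-zv^{-1/2})+O(\epsilon)=\Phi(\lambda-z)-\phi(\lambda-z)\,z\kappa+o(\kappa). \tag{S7}
$$

*The second term.* Write $u=W_1-z$ and $Q=\log(\Lambda/\Lambda_0)=\lambda u-aG+\mathcal R$. On $E$ we have $uQ\le0$, so
$$
\lambda|u|+|Q|\le a|G|+|\mathcal R|. \tag{S8}
$$

In case $J$, $|\mathcal R|\le\delta^{2/3}$ outside a negligible event. Since $u$ has a bounded density, (S8) gives $\Gamma=O(\delta^{4/3})=o(\kappa)$.

In case $D$, we have $|\mathcal R|\le\delta^{6/5}$ and $|G|\le\delta^{-1/10}$ outside a negligible event. On the rest of $E$, (S8) gives $|u|+|Q|=O(\delta^{9/10})$.

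Put $G^\circ=g_\delta(W-W_1\iota+z\iota)$, which is independent of $u$. By (S2) and Lemma S2(ii), $|G-G^\circ|\le|u|+\delta$. On the same part of $E$, therefore, $|Q-\lambda u+aG^\circ|\le r$ with $r=2\delta^{6/5}$. Consequently,
$$
|Q|\le(aG^\circ+r-\lambda u)^+\ \text{ if }u>0,\qquad |Q|\le(\lambda u-aG^\circ+r)^+\ \text{ if }u\le0 .
$$
In this range, $|\Lambda-\Lambda_0|=\Lambda_0|Q|\{1+o(1)\}$ and the density of $u$ is $\phi(z)\{1+o(1)\}$, uniformly. Integrating over $u$ gives
$$
\Gamma\le\frac{\phi(\lambda-z)+o(1)}{2\lambda}\,\mathsf E_0\Big[\{(aG^\circ+r)^+\}^2+\{(r-aG^\circ)^+\}^2\Big]+o(\kappa).
$$
Now $r=o(a)$, $a^2=O(\kappa)$, and $\mathsf E_0(G^\circ)^2\to1/3$ by Lemma S3. Thus
$$
\Gamma\le\phi(\lambda-z)\,\frac{a^2}{6\lambda}+o(\kappa).
$$
Combining the bounds on $\Gamma$ with (S6) and (S7) proves the lemma. ∎

### S3.4 Proof of Theorem 3

The coefficient in Lemma S6 is
$$
z\kappa-\frac{a^2}{6\lambda}=
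\begin{cases}
\lambda z\delta=2z(\lambda\epsilon)^{1/2}&\text{in case }J,\\[2pt]
\lambda z^2\delta^2/8=\tfrac12(9\lambda z^4\epsilon^2)^{1/3}&\text{in case }D.
\end{cases} \tag{S9}
$$

*Attainment.* For the values of $\ell$ in the theorem, $\ell\epsilon^2\to0$ and $(2\ell)^{-1/2}$ is asymptotic to the $\delta$ of Section S3.2. Substituting it into (4) and (5) gives the two values in (S9).

*No test does better.* Let $\Psi$ have level $\alpha$ on $\mathcal P_0(\epsilon_0)$. Fix $\vartheta\in(0,1)$ and apply Lemma S5 with $\epsilon=\vartheta\epsilon_0$. Put $Y=(W+X)/2$, which is within $\epsilon$ of both $W$ and $X$. Let $Y^0$ denote $Y$ under $\mathsf P_0$.

Under $\mathsf P_1$, let $B$ be the Brownian motion used in (S7). On $A$, define a homeomorphism $T$ of $[0,1]$ by $\langle N\rangle_{T(u)}=uv$, and put $Y^1=Y\circ T$ and $\theta^1=\theta\circ T$. Outside $A$, put $\theta^1_u=\lambda v^{1/2}u$ and $Y^1_u=B_{uv}+\theta_u^1$. Then, almost surely,
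$$
\sup_{u\le1}|Y_u^1-B_{uv}-\theta^1_u|\le\epsilon .
$$
By Lemma S5(iii), $\theta^1$ is a signal of the required class for the deterministic clock $u\mapsto uv$. On $A$, the processes $Y^1$ and $Y$ have the same word.

Apply Lemma S4 with $h=\epsilon^2$ and $\eta=\epsilon$. For small $\epsilon_0$, we have $\epsilon+2\epsilon^2\le\epsilon_0v^{1/2}$. Hence the law of $\tilde Y^0$ belongs to $\mathcal P_0(\epsilon_0)$, with clock $R$. The law of $\tilde Y^1$ belongs to $\mathcal P_\bullet(\epsilon_0,\lambda)$, with clock $vR$ and signal $\theta^1\circ R$.

The variable $\Upsilon=\bar\Psi\{\mathsf w_h(Y)\}$ is a function of $W$, and it satisfies
$$
\mathsf E_0\Upsilon\le\alpha+2\epsilon,\qquad\mathsf E\Psi(\tilde Y^1)\le\mathsf E_1\Upsilon+2\epsilon+\mathsf P_1(A^c).
$$
Lemma S6 now bounds the minimum power of $\Psi$, uniformly in $\Psi$. By (S9), this is the bound claimed in the theorem with $\vartheta\epsilon_0$ in place of $\epsilon_0$. Letting $\epsilon_0\downarrow0$ and then $\vartheta\uparrow1$ completes the proof. ∎

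## S4 Microstructure noise

By localization (Jacod and Protter, 2012, Sect. 4.4.1), we may assume that all coefficients and jumps are bounded. The compensated large jumps of $S$ can then be included in $N^S$, and their compensator in the drift.

**Proof of Theorem 4, validity.**

*Step 1: block notation.* Consider block $j$, which starts at $t=(j-1)\Delta$. Index its observations by $i=0,\dots,k$. Let $\mathcal H$ be generated by $\mathcal F_t$ and the $\zeta_i$ with $i\le0$, and put $\bar Z=\Delta^{-1/2}\bar y_j$.

Summation by parts shows that the noise contributes $\sum_ia_ie_i$ to $\bar Z$, where $a_k=0$ and, for $i<k$,
$$
a_i=\Delta^{-1/2}\{w(i/k)-w((i+1)/k)\}=-k^{-1/2}w'(i/k)+O(k^{-3/2}).
$$
Since $w'$ is Lipschitz and $w'(0)=0$, we have $a_i=O(k^{-3/2})$ for $i\le m$.

Put $t_i=t+(i-m-1)/M$. For an adapted process $H=(H^{(1)},H^{(2)})$, define
$$
\Xi_j(H)=\sum_{i=m+1}^k\big\{k^{-1/2}w(i/k)\,Z_i\,H^{(1)}_{t_i}+\omega_M\,a_i\,\chi_i\,H^{(2)}_{t_i}\big\}.
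$$
Along each residue class of $i$ modulo $m+1$, the summands are martingale differences. Burkholder's inequality therefore gives $\|\Xi_j(H)\|_p\le C_p\max_i\|H_{t_i}\|_p$ for $p\ge2$.

We also use a counting bound. A product of $n$ variables chosen from the $Z_i$ and $\chi_i$ has mean zero unless each index is within $m$ of another. There are $O(k^{\lfloor n/2\rfloor})$ such index tuples. For odd $n$, an $n$-fold sum of these products with weights $O(k^{-n/2})$ thus has mean $O(k^{-1/2})$.

*Step 2: freezing the coefficients.* Put $\bar w=k^{-1}\sum_{i=1}^kw(i/k)$ and
$$
\bar Z^0=\Xi_j(S_t),\qquad\bar Z^1=\Delta^{1/2}\mu_t\bar w+\Xi_j\{\tilde S_t(W-W_t)\}+\Xi_j(N^S-N^S_t).
$$
Let $o_j$ be the $L^2$ norm of the oscillation of $(\mu,\tilde S)$ on the block. These processes are bounded and càdlàg, so $\Delta\sum_jo_j\to0$.

For $p\ge2$, increments of $S$ and $N^S$ over a time span $s\le1$ have $p$th moments $O(s)$. In particular, replacing $\sigma$ by $\sigma_{t_i}$ within each return changes $\bar Z$ by $O(M^{-1/2})=O(\Delta)$ in $L^2$. Together with Step 1, these estimates show that $\bar Z$ and $\bar Z^0$ are bounded in every $L^p$, and that
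$$
\|\bar Z-\bar Z^0\|_3+\|\bar Z^1\|_3\le C\Delta^{1/3},\qquad\|\bar Z-\bar Z^0-\bar Z^1\|_2\le C(\Delta+\Delta^{1/2}o_j).
$$
By Taylor's formula and Hölder's inequality,
$$
\mathsf E\big|q(\bar Z)-q(\bar Z^0)-\nabla q(\bar Z^0)^{\mathsf T}\bar Z^1\big|\le C(\Delta^{2/3}+\Delta^{1/2}o_j). \tag{S10}
$$

We claim that $\mathsf E\{\nabla q(\bar Z^0)^{\mathsf T}\bar Z^1\mid\mathcal H\}=O(\Delta)$. For the first two terms of $\bar Z^1$, this is the counting bound with $n=3$ and $n=5$.

For the third term, each summand is an increment of $N^S$ times a square-integrable function of $S_t$ and the block's $\zeta_i$. After integrating out the $U_i$, that function is an $\mathcal H$-measurable variable plus a stochastic integral with respect to $W$. Orthogonality of $N^S$ and $W$ makes the conditional mean zero. This proves the claim.

The second moment of $\nabla q(\bar Z^0)^{\mathsf T}\bar Z^1$ is $O(\Delta^{2/3})$. Doob's inequality and (S10) now give
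$$
\sup_{u\le1}\Big|\Delta^{-3/2}\hat\theta^{\rm pa}(u)-\Delta^{1/2}\sum_{j\le u/\Delta}q\{\Xi_j(S_{(j-1)\Delta})\}\Big|\to0 \tag{S11}
$$
in probability.

*Step 3: the limit.* For deterministic $s\in\mathbb R^2$, the vectors $\Xi_j(s)$ are centered and i.i.d. in $j$. Their cumulants of order $n\ge3$ are $O(k^{1-n/2})$ by $m$-dependence. We have
$$
\int_0^1ww^{\mathsf T}=\tfrac3{16}I_2,\qquad\int_0^1w'w'^{\mathsf T}=\pi^2I_2,\qquad\int_0^1(ww^{\mathsf T})'=0 .
$$
The last identity removes the price–noise covariance. Riemann approximation gives
$$
\mathsf{Cov}\,\Xi_j(s)=\big(\tfrac3{16}s_1^2+\pi^2\omega_M^2\varrho^2s_2^2\big)I_2+O(k^{-1}).
$$

Under $\mathrm N(0,I_2)$, the polynomial $q$ has mean zero and variance 192. Hence, locally uniformly in $s$,
$$
\mathsf Eq\{\Xi_j(s)\}=O(k^{-1}),\qquad\mathsf Eq\{\Xi_j(s)\}^2\to192\big(\tfrac3{16}s_1^2+\pi^2\omega^2\varrho^2s_2^2\big)^4 .
$$
By the counting bound with $n=5$, the covariance of $q\{\Xi_j(s)\}$ with $\Delta^{-1/2}(W_{j\Delta}-W_{(j-1)\Delta})$ tends to zero.

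Apply Donsker's theorem for triangular arrays to the five coefficients of the polynomial $s\mapsto q\{\Xi_j(s)\}$. Their partial sums, multiplied by $\Delta^{1/2}$, converge jointly with $W$ to a Brownian motion independent of $W$. These sums depend only on $W$ and the $U_i$, and the $U_i$ are independent of $\mathcal F$. Conditioning a bounded $\mathcal F$-measurable variable on $W$ therefore shows that the convergence is $\mathcal F$-stable.

If $S_t$ is replaced by the step process $S_{\lfloor nt\rfloor/n}$, the sum in (S11) consequently converges stably to a continuous, conditionally Gaussian martingale. Its conditional variance is $V$ evaluated at that step process. By Doob's inequality, the mean squared uniform error of the replacement has limit superior at most $C/n$ as $M\to\infty$. Letting $n\to\infty$ proves Assumption 1. Theorem 1 then gives the limiting size. ∎

**Proof of Theorem 4, consistency.** The process $\hat\theta^{\rm pa}$ differs from the non-decreasing process $\sum_{j\le t/\Delta}(\bar y_{j1}^4+\bar y_{j2}^4)$ by at most
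$$
6\sum_j\bar y_{j1}^2\bar y_{j2}^2\le6\,\max_j\min(\bar y_{j1}^2,\bar y_{j2}^2)\sum_j\|\bar y_j\|^2. \tag{S12}
$$
The last sum is $O_P(1)$, because $\mathsf E\|\bar y_j\|^2\le C\Delta$.

By Step 1, the noise part of $\bar y_j$ is $O(\Delta^{1/2})$ in every $L^p$. Its maximum over $j$ therefore tends to zero in probability. By summation by parts, the price part of each coordinate is at most twice the oscillation of $y^*$ on the corresponding half-block. For a càdlàg path, the smaller of the oscillations on two adjacent half-blocks tends to zero uniformly. Hence (S12) tends to zero in probability.

Fix $a>0$, and let $T$ be the first time at which $y^*$ has a jump of absolute size greater than $a$. The jump compensator is absolutely continuous in time, so $T$ has an absolutely continuous law on $\{T\le1\}$. The fractional part $F_M$ of $T/\Delta$ is therefore asymptotically uniform on this event.

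The block containing $T$ satisfies $\|\bar y_j\|\ge a\sin^2(2\pi F_M)-o_P(1)$. Thus $\hat\theta^{\rm pa}(1)$ is positive and bounded away from zero in probability on $\{T\le1\}$. Apply the consistency statement of Theorem 1 conditionally on this event, and let $a\downarrow0$. ∎
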